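# Second Order Optimality Conditions under Random Linear Perturbations: a Trace Class Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be any subset of a separable Hilbert space which lies, locally, in the image of a ball under a trace class operator. We find a Gaussian measure such that, for every twice differentiable objective and almost every linear perturbation, four properties are equivalent at every point of $S$: the second order necessary conditions of Cambini and Martein, their sufficient conditions, local optimality, and quadratic growth. In infinite dimension the first order and asymptotic parts of these conditions are written as a proximal inequality. For an operator outside the trace class, no probability measure gives this equivalence on all subsets of the image of the ball. If no restriction is placed on $S$, generic quadratic growth at local maximizers in a seminorm $\|A\cdot\|$ can be guaranteed exactly when $A$ is a Hilbert–Schmidt operator.

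**Key words.** Second order conditions, second order tangent sets, generic properties, Gaussian measures, trace class operators.

## 1 Introduction

Second order conditions that need no constraint qualification were developed by Penot [20, 21], by Cambini, Martein and Vlach [7], and by Cambini and Martein [6]. In [6] the second order displacement is projected on the line of the gradient before a limit is taken. On any subset of a finite dimensional space, this gives necessary conditions and sufficient conditions which differ only in the strictness of an inequality.

Two gaps remain. The conditions decide nothing in the case of equality, and in infinite dimension even the strict conditions are not sufficient. We show that almost every linear perturbation closes both gaps, at all feasible points at once, provided that the feasible set is small enough. We also determine the exact size that is allowed.

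- If $S$ lies locally in the image of a ball under a trace class operator, the necessary conditions generically imply quadratic growth (Theorem 3). No regularity of $S$ is required, and the Hessian may be any bounded form.
- Every larger ellipsoid contains a compact convex set on which this fails, whatever probability measure is used (Theorem 4).
- On unrestricted sets, the seminorms $\|A\cdot\|$ in which generic quadratic growth can be guaranteed are exactly the Hilbert–Schmidt ones (Theorem 5).
- Alexandrov's theorem holds for all functions $g\circ J$, with $g$ convex and continuous, exactly when $J$ is of trace class (Theorem 7).

The projection introduced in [6] is essential. With the earlier, unprojected tangent sets, Theorem 3 is false already in $\mathbb R^3$ (Example 1).

The closest genericity results are finite dimensional and assume some structure. They concern smooth nonlinear programs [24], semialgebraic problems [11], sets of positive reach [14], and convex or lower-$C^2$ functions [12]. In infinite dimension, Smale's theorem [23] needs smooth Fredholm maps. The no-gap conditions of [4, 9] rest on a Legendre form or on a nondegeneracy assumption. Variational principles [13, 25] provide dense sets of good perturbations for the global maximizer.

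Our finite dimensional step, Lemma 4, is a short consequence of Alexandrov's theorem. That theorem fails in Hilbert space [5], where a convex function need not even be Fréchet differentiable almost everywhere [19]. The main work is therefore a reduction to finitely many variables, which we obtain from a Gaussian measure inequality (Lemma 1).

## 2 Statement of the problem

Let $H$ be a real separable Hilbert space, possibly of finite dimension, with closed unit ball $B$. For $S\subset H$, $f:S\to\mathbb R$ and $v\in H$, we study
$$P_v:\qquad \max\ f_v(x)=f(x)+\langle v,x\rangle,\qquad x\in S .$$
The set $S$ need not be closed or measurable. We call $f$ *twice differentiable on $S$* if each $x_0\in S$ has a bounded linear form $f'(x_0)$ and a bounded bilinear form $f''(x_0)$ such that, as $x\to x_0$ in $S$,
$$f(x)=f(x_0)+f'(x_0)(x-x_0)+\tfrac12f''(x_0)(x-x_0,x-x_0)+o(\|x-x_0\|^2).\tag{1}$$

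Consider sequences $x_n\to x_0$ in $S$ and $\alpha_n\to+\infty$ for which $\alpha_n(x_n-x_0)\to d$ in norm. Their limits $d$ form the tangent cone $S'(x_0)$. A *critical direction* is a unit vector $d\in S'(x_0)$ with $f'(x_0)d=0$. We write $z^*$ for the projection of $z$ on the line of the gradient, with $z^*=0$ if the gradient vanishes.

**Definition 1** ([6])

The set $T_2^*(S,x_0,d)$ consists of the limits, along such sequences, of $2\alpha_n[\alpha_n(x_n-x_0)-d]^*$. The set $T_0^*(S,x_0,d)$ consists of the limits of $\beta_n[\alpha_n(x_n-x_0)-d]^*$, where $\beta_n\to+\infty$ and $\beta_n/\alpha_n\to0$.

Omitting the projection gives the sets $T_2''$ and $T_0''$ of [7]. The necessary conditions of [6, Theorem 3] are:

- (i) $f'(x_0)d\le0$ for all $d\in S'(x_0)$;
- (a) $f'(x_0)w+f''(x_0)(d,d)\le0$ for all critical $d$ and all $w\in T_2^*(S,x_0,d)$;
- (b) $f'(x_0)w\le0$ for all critical $d$ and all $w\in T_0^*(S,x_0,d)$.

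The sufficient conditions of [6, Theorem 4] make (a) strict. They also make (b) strict for $w\ne0$, which changes nothing because $w$ is a multiple of the gradient.

**Remark 1**

In finite dimension, (i) and (b) together are equivalent to the proximal inequality

- (p) for some $C\ge 0$, $\ f'(x_0)(x-x_0)\le C\|x-x_0\|^2$ for all $x\in S$ near $x_0$.

Indeed, multiplying (p) at $x_n$ by $\alpha_n$, or by $\alpha_n\beta_n$, gives (i) and (b). Conversely, suppose that (p) fails. Then there are $x_n\to x_0$ such that, with $\alpha_n=\|x_n-x_0\|^{-1}$ and $d_n=\alpha_n(x_n-x_0)$, we have $d_n\to d$ and $\alpha_nf'(x_0)d_n\to+\infty$. If (i) holds, $d$ is critical. The choice $\beta_n=1/f'(x_0)d_n$ then yields $w\in T_0^*(S,x_0,d)$ with $f'(x_0)w=1$.

We use the form (p) in every dimension.

**Definition 2**

The point $x_0$ satisfies

- **(NC)** if (p) and (a) hold;
- **(SC)** if (p) holds and (a) holds strictly;
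- **(QG)** if $f(x)\le f(x_0)-c\|x-x_0\|^2$ for some $c>0$ and all $x\in S$ near $x_0$.

In finite dimension, (NC) and (SC) are exactly the two sets of conditions of [6].

**Remark 2**

Put $\Delta(x)=2(f(x)-f(x_0))/\|x-x_0\|^2$. By (1), condition (p) says that $\Delta$ is bounded above near $x_0$. Again by (1), the numbers $f'(x_0)w+f''(x_0)(d,d)$ in (a) are exactly the finite limits of $\Delta(x_n)$ along sequences $x_n\to x_0$ in $S\setminus\{x_0\}$ whose directions $(x_n-x_0)/\|x_n-x_0\|$ converge in norm. Hence
$$\text{(QG)}\Rightarrow\text{(SC)}\Rightarrow\text{(NC)},\qquad \text{(QG)}\Rightarrow\text{local maximizer}\Rightarrow\text{(NC)}.$$

Our question is whether (NC) implies (QG) for almost every $v$. For the unprojected sets the answer is negative. The following example repeats, in all orientations, the geometry of [6, Example 4].

**Example 1**

There is a compact $S\subset\mathbb R^3$ such that, for $f=0$ and *every* $v\neq0$, some point satisfies (i), (a), (b) with $T_2'',T_0''$ in place of $T_2^*,T_0^*$, and yet is not a local maximizer of $P_v$.

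For $\omega\in\{0,1\}^{\mathbb N}$, let $R(\omega)$ be the rotation by $\pi\sum_j\omega_{3j-1}2^{-j}$ about the second axis, followed by the rotation by $2\pi\sum_j\omega_{3j-2}2^{-j}$ about the third. Let $\omega^k$ be $\omega$ with all entries of index at least $k$ replaced by $0$. Define $S$ as the set of all points
$$x(\omega)=\sum_{k\ge1}\omega_k2^{-k^2}R(\omega^k)\,(1,k^{-1},k^{-2}).$$
Suppose that $\omega'$ first differs from $\omega$ at the index $k$. In $x(\omega')-x(\omega)$, the $k$-th term has norm at least $2^{-k^2}$, and the later terms contribute at most $2\sqrt3\,4^{-k}2^{-k^2}$. So $\omega\mapsto x(\omega)$ is a homeomorphism onto $S$. Moreover
$$x(\omega')-x(\omega)=\pm2^{-k^2}R(\omega)\big[(1,k^{-1},k^{-2})+O(2^{-k/3})\big],$$
with the plus sign when $\omega_k=0$.

Given $v$, choose $\omega$ with $R(\omega)e_3=v/\|v\|$ and $\omega_{3j}=0$ for all $j$. Use the coordinates $y_1,y_2,y_3$ of the frame $R(\omega)$, centred at $x_0=x(\omega)$. As $y\to x_0$ in $S$,
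$$y_2/y_1\to0,\qquad y_3/y_2\to0,\qquad |y_2|/y_1^2\to\infty .$$
Thus $S'(x_0)$ lies on the first axis. For critical $d$, the set $T_2''$ is empty and $T_0''\subset\{w_3=0\}$. All three conditions hold. However, $y_3>0$ when $k$ is a large multiple of $3$, so $x_0$ is not a local maximizer.

**Example 2**

Let $H=\ell^2$, $S=\{0\}\cup\{2^{-k}e_k:k\ge1\}$ and $f(x)=\|x\|^2$. Then $S'(0)=\{0\}$. The origin satisfies (SC), although it is a strict minimizer. This is the second gap mentioned in Section 1. Also, (i), (a) and (b) hold trivially at the origin for every $v$, which explains why (p) is needed in infinite dimension.

**Definition 3**

A set is *nuclear* if it is contained in $J(B)$ for some trace class operator $J$, that is, in an ellipsoid with summable semiaxes. A set $S$ is *locally nuclear* if each of its points has a nuclear neighbourhood in $S$.

Every subset of a finite dimensional space is locally nuclear.

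Our statements will hold for $\mu$-almost every $v$, with a probability measure $\mu$ that does not depend on $f$. Since $f$ may be replaced by $f+\langle u,\cdot\rangle$, they then hold for every translate of $\mu$. This is the usual substitute for "Lebesgue almost everywhere" in infinite dimension [8, 15].

## 3 A nondegeneracy theorem

Let $\gamma$ be the law on $\mathbb R^{\mathbb N}$ of a sequence $\xi=(\xi_i)$ of independent standard normal variables. "Measurable" means $\gamma$-measurable. Fix numbers $1\le\lambda_1\le\lambda_2\le\cdots$.

The first lemma replaces the fact that an expanding map of $\mathbb R^n$ does not decrease volume. Related results for monotone or differentiable shifts of Gaussian measures are found in [26]. Our maps need be neither monotone nor differentiable. The comparison of pairwise Gaussian energies in the proof is a device familiar from work on the Kneser–Poulsen conjecture [1].

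**Lemma 1**

Let $V\subset\mathbb R^{\mathbb N}$ and $z:V\to\mathbb R^{\mathbb N}$ be measurable. Let $c\ge0$ and $\varepsilon_n\to0$. Writing $z=z(\xi)$ and $z'=z(\xi')$, suppose that for all $\xi,\xi'\in V$ and all $n$,
$$\sum_{i\le n}\frac{(\xi_i-\xi_i')^2}{\lambda_i}\le\sum_{i\le n}\frac{(z_i-z_i')^2}{\lambda_i}+\varepsilon_n,\qquad\quad \sum_{i\le n}(z_i^2-\xi_i^2)\le c .$$
Then $\gamma(V)\le e^{c/2}\gamma(A)$ for every measurable set $A\supset z(V)$.

*Proof.*

For $0<\theta<1$, the density of $N(\theta s,1-\theta^2)$ with respect to $N(0,1)$ is Mehler's kernel
$$k_\theta(s,t)=\frac1{\sqrt{1-\theta^2}}\exp\Big(-\frac{\theta\,(s-t)^2}{2(1-\theta^2)}+\frac{\theta\,(s^2+t^2)}{2(1+\theta)}\Big).$$
It is symmetric, and the composition of $k_{\sqrt\theta}$ with itself is $k_\theta$.

Fix $\kappa>0$ and define $\theta_i\in(0,1)$ by $\theta_i/(1-\theta_i^2)=\kappa/\lambda_i$. Put
$$G_n(z,u)=\prod_{i\le n}k_{\theta_i}(z_i,u_i),\qquad L_n(z,u)=\prod_{i\le n}k_{\sqrt{\theta_i}}(z_i,u_i).$$
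The numbers $\theta_i/(1+\theta_i)$ are nonincreasing and smaller than $1/2$. Summation by parts therefore gives
$$\sum_{i\le n}\frac{\theta_i}{1+\theta_i}(z_i^2-\xi_i^2)\le \frac c2.$$
Together with the first hypothesis, this yields
$$G_n(z,z')\le e^{(c+\kappa\varepsilon_n)/2}\,G_n(\xi,\xi').$$
Let $\nu$ be the image under $z$ of the restriction of $\gamma$ to $V$. Since $\int G_n(\xi,\cdot)\,d\gamma=1$,
$$\int\Big(\int L_n(z,u)\,\nu(dz)\Big)^2\gamma(du)=\iint G_n\,d\nu\,d\nu\le e^{(c+\kappa\varepsilon_n)/2}\gamma(V).$$

Let $\chi$ be a bounded continuous function of the first $m$ coordinates. The function $\chi_\kappa(z)=\int\chi(u)L_n(z,u)\,\gamma(du)$ is the same for all $n\ge m$. By the Cauchy–Schwarz inequality,
$$\Big(\int\chi_\kappa\,d\nu\Big)^2\le e^{(c+\kappa\varepsilon_n)/2}\,\gamma(V)\int\chi^2d\gamma .$$
Let first $n\to\infty$ and then $\kappa\to\infty$. Each $\theta_i$ tends to $1$, so $\chi_\kappa\to\chi$ pointwise and boundedly. Hence
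$$\Big(\int\chi\,d\nu\Big)^2\le e^{c/2}\gamma(V)\int\chi^2d\gamma .$$
Such functions $\chi$ are dense in $L^2(\nu+\gamma)$. We may thus take for $\chi$ the indicator of a Borel set which contains $A$ and has the same $\gamma$-measure. This gives $\gamma(V)^2\le e^{c/2}\gamma(V)\gamma(A)$. ♦

Now let $K\subset\mathbb R^{\mathbb N}$ be compact in the product topology. Let $W$ be the set of all $\xi$ for which $\sum\lambda_i\xi_ix_i$ converges uniformly in $x\in K$. It is a Borel linear subspace, and **we assume that $\gamma(W)=1$**. Put
$$t_m(\xi)=\sup_{n>m}\ \sup_{x\in K}\Big|\sum_{m<i\le n}\lambda_i\xi_ix_i\Big|,\qquad \tau_m=\sup_{x\in K}\sum_{i>m}\lambda_i^2x_i^2 .$$

We have $t_m\to0$ on $W$. It follows that $\tau_m\to0$. Indeed, once $\gamma(t_m>\varepsilon)<\gamma(|\xi_1|>1)$, every normal variable appearing in $t_m$ has standard deviation at most $\varepsilon$. Since each coordinate is bounded on $K$, also $\tau_0<\infty$. Summation by parts gives $|\sum_{m<i\le n}\xi_ix_i|\le t_m(\xi)$ for $x\in K$.

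We write
$$\xi\cdot x=\sum_i\xi_ix_i,\qquad |x|^2=\sum_i\lambda_ix_i^2,\qquad |x|_m^2=\sum_{i>m}\lambda_ix_i^2,\qquad \Lambda x=(\lambda_ix_i)_i .$$
For $\xi\in W$, the three series converge uniformly on $K$ and on $K-K$, and so are continuous there. By the Cauchy–Schwarz inequality, $\Lambda K\subset W$.

**Remark 3**

Let $\varphi:K\to[-\infty,\infty)$ be upper semicontinuous. Its graph is separable. So an inequality $\varphi(y)\le G(y)$ with $G$ continuous holds on an open subset of $K$ as soon as it holds at those points of the subset which belong to a fixed countable set. For this reason all the subsets of $W\times K$ defined below are Borel. Their projections on $W$ are analytic, hence measurable, and they admit measurable selections [16, Theorems 21.10 and 18.1].

**Lemma 2**

Let $r,R>0$, let $V\subset\{\xi\in W:t_0(\xi)\le R\}$ be measurable, and let $x:V\to K$ be measurable. Suppose that
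$$(\xi-\xi')\cdot(x(\xi)-x(\xi'))\ge-\tfrac r2|x(\xi)-x(\xi')|^2\qquad(\xi,\xi'\in V).$$
If a measurable set $A$ contains all the points $\xi+r\Lambda x(\xi)$, $\xi\in V$, then
$$\gamma(V)\le\exp(rR+r^2\tau_0/2)\,\gamma(A).$$

*Proof.*

By Egorov's theorem, it suffices to treat the case where $t_n\to0$ uniformly on $V$. Put $z=\xi+r\Lambda x(\xi)$. Then
$$\sum_{i\le n}\frac{(z_i-z_i')^2-(\xi_i-\xi_i')^2}{\lambda_i}=\sum_{i\le n}\big[2r(\xi_i-\xi_i')(x_i-x_i')+r^2\lambda_i(x_i-x_i')^2\big].$$
The sum of the full series on the right is nonnegative by hypothesis. Its remainder after $n$ terms is at most $8r\sup_Vt_n+4r^2\tau_n$, which tends to $0$. Moreover $\sum_{i\le n}(z_i^2-\xi_i^2)\le2rR+r^2\tau_0$. Lemma 1 applies. ♦

The next proof adapts the sliding paraboloids of Jensen's lemma [10, Appendix].

**Lemma 3**

Let $\varphi:K\to[-\infty,\infty)$ be upper semicontinuous and not identically $-\infty$. For almost every $z\in W$ and every $M>0$, there exist $m$ and $x\in K$ such that
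$$\varphi(y)+z\cdot y\le\varphi(x)+z\cdot x-M|y-x|_m^2\qquad(y\in K).\tag{2}$$

*Proof.*

It suffices to treat one integer $M$. Let $A_m$ be the set of $z\in W$ for which (2) holds with some $x$.

Fix the first $m$ coordinates $p\in\mathbb R^m$, and let $\eta$ denote the remaining ones. For $(p,\eta)\in W$, select measurably a maximizer $x=x(\eta)$ of
$$\varphi(y)+(p,\eta)\cdot y+M|y|_m^2$$
on $K$. Completing the square shows that (2) holds for $z=(p,\ \eta+2M(\lambda_ix_i)_{i>m})$. Adding the inequalities that express maximality for $\eta$ and for $\eta'$ gives
$$\sum_{i>m}(\eta_i-\eta_i')(x_i(\eta)-x_i(\eta'))\ge0 .$$

Apply Lemma 2, with $r=2M$, to the coordinates of index greater than $m$. The roles of $t_0$ and $\tau_0$ are then played by $t_m$ and $\tau_m$. This bounds from below the measure of the section of $A_m$ at $p$. Integration in $p$ gives
$$\gamma(A_m)\ge\exp(-2MR-2M^2\tau_m)\ \gamma(t_m\le R).$$
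Letting $m\to\infty$ and then $R\to0$, we find $\gamma(\bigcup_mA_m)=1$. ♦

We next recall Alexandrov's theorem (see [22, Theorem 13.51]). A finite convex function $h$ on $\mathbb R^m$ has, at almost every $z$, a second order Taylor expansion with a symmetric matrix $\nabla^2h(z)$. At these points also $\nabla h(z+w)=\nabla h(z)+\nabla^2h(z)w+o(\|w\|)$, wherever the gradient on the left exists. Parametrizations of Minty type, like the one below, were used for genericity in [12, 14].

**Lemma 4**

Let $F_j:\mathbb R^m\to[-\infty,\infty)$ be countably many functions, each bounded above and finite exactly on a nonempty bounded set. Say that $p$ is *$\rho$-stationary for $(j,u)$* if $F_j(p)$ is finite and
$$D_j(q):=F_j(q)-F_j(p)+\langle u,q-p\rangle\le\rho\|q-p\|^2\qquad\text{for all }q.$$
For almost every $u\in\mathbb R^m$ the following holds. Suppose that $p$ is $\rho$-stationary for $(j,u)$ for some $\rho$, and that for each $\varepsilon>0$ it is $\varepsilon$-stationary for some $(l,u)$. Then there is $c>0$ with $D_j(q)\le-c\|q-p\|^2$ for all $q$ near $p$.

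*Proof.*

Fix $j$ and a positive integer $\rho$, and put $r=4\rho$. The functions
$$h_l(z)=\sup_q\big[F_l(q)-\tfrac r2\|q\|^2+\langle z,q\rangle\big]$$
are finite and convex. If $p$ is $\varepsilon$-stationary for $(l,u)$ with $\varepsilon\le\rho$, then $p$ attains this supremum at $z=u+rp$. Consequently
$$0\le h_l(z+w)-h_l(z)-\langle p,w\rangle=\sup_q\big[D_l(q)-\tfrac r2\|q-p\|^2+\langle w,q-p\rangle\big]\le\frac{\|w\|^2}{2(r-2\varepsilon)} .\tag{3}$$
In particular $\nabla h_l(z)=p$.

Let $Z$ be the set of all $u+rp$ with $p$ a $\rho$-stationary point for $(j,u)$. On $Z$ define $\Psi(z)=z-r\nabla h_j(z)=u$. Two such pairs satisfy $\langle u-u',p-p'\rangle\ge-\frac r2\|p-p'\|^2$, and therefore $\|u-u'\|\le\|z-z'\|$. Extend $\Psi$ to a Lipschitz map of $\mathbb R^m$.

By the theorems of Alexandrov and Rademacher, and by comparing derivatives at density points, almost every $z\in Z$ has these properties:

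- every $h_l$ is twice differentiable at $z$;
- $\nabla^2h_l(z)=\nabla^2h_j(z)$ whenever $\nabla h_l(z)=\nabla h_j(z)$;
- $\Psi'(z)=I-r\nabla^2h_j(z)$.

A Lipschitz map of $\mathbb R^m$ sends null sets to null sets. By the area formula, it also sends the set where its derivative is singular to a null set. So, for almost every $u$, each $z\in Z$ with $\Psi(z)=u$ has the three properties, and $1/r$ is not an eigenvalue of $\nabla^2h_j(z)$.

Take such a $u$, let $p$ be as in the statement, and put $z=u+rp$. By (3) and the second property, $\nabla^2h_j(z)\preceq(r-2\varepsilon)^{-1}I$ for every small $\varepsilon>0$. All the eigenvalues are therefore strictly smaller than $1/r$. Hence, for some $c>0$ and all small $w$,
$$h_j(z+w)-h_j(z)-\langle p,w\rangle\le\frac{\|w\|^2}{2(r+2c)} .$$
Taking $l=j$ and $w=(r+2c)(q-p)$ in the equality of (3) gives $D_j(q)\le-c\|q-p\|^2$. ♦

We can now prove the result on which the rest of the paper is based. In it the objective is a completely arbitrary function.

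**Theorem 1**

Let $S$ be a separable metric space and let $\psi_i:S\to\mathbb R$ be continuous. Suppose that each point has a neighbourhood on which every $\psi_i$ is bounded and on which $\sum\lambda_i\xi_i\psi_i$ converges uniformly for almost every $\xi$. For any $f:S\to\mathbb R$, put
$$f_\xi=f+\sum_i\xi_i\psi_i,\qquad \delta_m(x,y)^2=\sum_{i>m}\lambda_i(\psi_i(y)-\psi_i(x))^2,\qquad \delta=\delta_0 .$$
Then, for almost every $\xi$, the following statements hold at every $x_0\in S$.

**(A)** Suppose that $f_\xi(y)\le f_\xi(x_0)+\rho\,\delta(x_0,y)^2$ near $x_0$, for some $\rho$. Then there are $r>0$ and a neighbourhood $U$ of $x_0$ such that, for every $M>0$, some $m$ satisfies
$$f_\xi(y)\le f_\xi(x_0)+r\,\delta(x_0,y)^2-M\,\delta_m(x_0,y)^2\qquad(y\in U).$$

**(B)** Suppose that, for every $\varepsilon>0$, $f_\xi(y)\le f_\xi(x_0)+\varepsilon\,\delta(x_0,y)^2$ near $x_0$. Then, for some $c>0$, $f_\xi(y)\le f_\xi(x_0)-c\,\delta(x_0,y)^2$ near $x_0$.

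*Proof.*

The statements are local and $S$ has a countable base. We may therefore assume that the hypothesis holds on the whole of $S$. Let $\psi=(\psi_i)$, and let $K$ be the closure of $\psi(S)$ in $\mathbb R^{\mathbb N}$. Then $K$ is compact and $\gamma(W)=1$.

Let $U_j$ run through the nonempty members of a countable base on which $f$ is bounded above. Let $\varphi_j$ be the infimum of all continuous $G:K\to\mathbb R$ with $G\circ\psi\ge f$ on $U_j$. This function is upper semicontinuous and $\varphi_j\circ\psi\ge f$ on $U_j$. Also $\varphi_l\le\varphi_j$ when $U_l\subset U_j$. For $(\xi,x)\in W\times K$ with $\varphi_j(x)$ finite, write
$$D_j(y)=\varphi_j(y)-\varphi_j(x)+\xi\cdot(y-x).$$

Suppose that $\xi\in W$ and that the hypothesis of (A) holds on a basic neighbourhood of $x_0$. Then $f$ is bounded above there, so this neighbourhood is some $U_j$. Put $x=\psi(x_0)$. The function $G(y)=f(x_0)-\xi\cdot(y-x)+\rho|y-x|^2$ is admissible in the definition of $\varphi_j$. Hence $\varphi_j(x)=f(x_0)$ and
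$$D_j(y)\le\rho|y-x|^2\qquad(y\in K).\tag{4}$$

*Proof of (A).* Fix $j$ and a positive integer $\rho$. Let $N$ be a Borel null set containing the exceptional points of Lemma 3 for $\varphi=\varphi_j-2\rho|\cdot|^2$. To each pair $(\xi,x)$ satisfying (4), associate $z=\xi+4\rho\Lambda x\in W$.

Let $V$ be the set of those $\xi$ for which $z\in N$ for some such $x$. Select $x=x(\xi)$ measurably on $V$. Adding two instances of (4) gives
$$(\xi-\xi')\cdot(x-x')\ge-2\rho|x-x'|^2.$$
By Lemma 2 with $r=4\rho$, each set $V\cap\{t_0\le R\}$ is null. Thus $V$ is null.

Let $\xi\in W\setminus V$ and let $x$ satisfy (4). We have
$$\varphi(y)+z\cdot y-\varphi(x)-z\cdot x=D_j(y)-2\rho|y-x|^2\le-\rho|y-x|^2 .$$
So $x$ is the only maximizer of $\varphi(y)+z\cdot y$, and it must be the point in (2). Hence for every $M$ there is $m$ such that
$$D_j(y)\le2\rho|y-x|^2-M|y-x|_m^2\qquad(y\in K).\tag{5}$$
Discarding the sets $V$ for all $j$ and $\rho$ proves (A).

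*Proof of (B).* Fix $m$, and let $\pi$ be the projection on the first $m$ coordinates. We claim that almost every $\xi$ has the following property, for all $x\in K$ and all $j$.

> $(*)$ Suppose that $D_j(y)\le\rho\|\pi(y-x)\|^2$ on $K$ for some $\rho$, and that for each $\varepsilon>0$ some $l$ satisfies $D_l(y)\le\varepsilon\|\pi(y-x)\|^2$ on $K$. Then there is $c>0$ with $D_j(y)\le-c\|\pi(y-x)\|^2$ whenever $\|\pi(y-x)\|<c$.

The set of $\xi$ where $(*)$ fails is measurable by Remark 3. Fix the coordinates $\xi_i$ with $i>m$, and put
$$F_l(q)=\sup\Big\{\varphi_l(y)+\sum_{i>m}\xi_iy_i:\ y\in K,\ \pi y=q\Big\}.$$
If $D_l(y)\le\varepsilon\|\pi(y-x)\|^2$ on $K$, then $x$ attains the supremum defining $F_l(\pi x)$, and $\pi x$ is $\varepsilon$-stationary for $(l,\pi\xi)$. So Lemma 4 gives $(*)$ for almost every $\pi\xi$, and Fubini's theorem proves the claim. We discard the exceptional sets for all $m$.

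Now let $x_0$ satisfy the hypothesis of (B), and put $x=\psi(x_0)$. Choose $U_j\ni x_0$ such that (4) holds with $\rho=1$, and take $m$ from (5) with $M=3$. Write $b=|y-x|_m^2$ and $a=|y-x|^2-b$. Then $a$ lies between $\|\pi(y-x)\|^2$ and $\lambda_m\|\pi(y-x)\|^2$, and (5) reads
$$D_j\le2a-b.\tag{6}$$

Given $\varepsilon>0$, choose $U_l\subset U_j$ containing $x_0$ with $D_l\le\varepsilon(a+b)$. Since $\varphi_l\le\varphi_j$, with equality at $x$, we also have $D_l\le2a-b$. Therefore $(1+\varepsilon)D_l\le3\varepsilon a$.

The hypotheses of $(*)$ are thus satisfied, and $D_j\le-ca$ for some $c>0$ whenever $a$ is small. Adding $c/3$ times (6) gives
$$D_j\le-\frac c{3+c}(a+b)$$
for such $y$. The functions $\psi_1,\dots,\psi_m$ are continuous, so this is the conclusion of (B). ♦

## 4 Generic second order optimality conditions

We return to problem $P_v$. For an orthonormal sequence $(e_i)$ we write $x_i=\langle x,e_i\rangle$.

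**Theorem 2**

Let $(e_i)$ be an orthonormal basis of $H$, let $1\ge b_1\ge b_2\ge\dots>0$, and let $(q_i)$ be positive and bounded. Assume that
$$\sum_iq_ib_i<\infty,$$
and let $\mu$ be the law of $v=\sum\sqrt{q_ib_i}\,\xi_ie_i$. Suppose that $\sum x_i^2/b_i^2$ is locally bounded on $S\subset H$. Then, for every $f:S\to\mathbb R$ and $\mu$-almost every $v$, statements (A) and (B) hold for $f_v$ at every point of $S$, with
$$\delta_m(x,y)^2=\sum_{i>m}q_i(y_i-x_i)^2.$$

*Proof.*

Take $\psi_i(x)=\sqrt{q_ib_i}\,x_i$ and $\lambda_i=1/b_i$. In finite dimension, complete these sequences with zero functions and constant $\lambda_i$. Almost surely $v\in H$, and then $f_\xi=f_v$. The series $\sum\lambda_i\xi_i\psi_i(x)=\sum v_ix_i/b_i$ converges locally uniformly on $S$, by the Cauchy–Schwarz inequality. Theorem 1 applies. ♦

**Theorem 3**

Let $S\subset H$ be locally nuclear. There is a Gaussian measure $\mu$ of full support on $H$ with the following property. For every $f$ twice differentiable on $S$, for $\mu$-almost every $v$, and for every $x_0\in S$, these statements about $P_v$ are equivalent:

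1. $x_0$ satisfies (NC);
2. $x_0$ satisfies (SC);
3. $x_0$ is a local maximizer;
4. $x_0$ satisfies (QG).

If $J$ is of trace class, one measure serves for all subsets of $J(B)$. If $H$ has finite dimension, the equivalence holds for every $S$ and Lebesgue almost every $v$.

*Proof.*

Cover $S$ by countably many relatively open sets, contained respectively in $J_k(B)$ with $J_k$ of trace class. For sufficiently small $c_k>0$, the operator $(y_k)\mapsto\sum c_kJ_ky_k$ from $\ell^2(H)$ to $H$ is of trace class. Take its singular value decomposition, add summable positive semiaxes on the orthogonal complement of its range, reorder and rescale. This gives a basis $(e_i)$ and summable numbers $1\ge b_1\ge b_2\ge\dots>0$ such that $\sum x_i^2/b_i^2$ is locally bounded on $S$.

Apply Theorem 2 with $q_i=1$, and let $v$ be such that (A) and (B) hold. By Remark 2, it remains to prove that (NC) implies (QG).

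Let $x_0$ satisfy (NC). We may assume that it is not isolated. Let $L$ be the upper limit at $x_0$ of the quotient $\Delta$ formed with $f_v$. By (p), $L<+\infty$, so (A) applies.

Suppose that $L>0$. Take $x_n\to x_0$ in $U$ with $0<\Delta(x_n)\to L$, and put $d_n=(x_n-x_0)/\|x_n-x_0\|$. By (A), for every $M$ there is $m$ such that
$$\sum_{i>m}\langle d_n,e_i\rangle^2\le r/M\qquad\text{for all }n .$$
Hence $(d_n)$ has a subsequence converging in norm. By Remark 2, $L$ is one of the numbers in (a). So $L\le0$, a contradiction.

Therefore $L\le0$, and (B) gives (QG). In finite dimension, $\mu$ has the same null sets as Lebesgue measure. ♦

To show that the trace class cannot be enlarged, we use the following lemma.

**Lemma 5**

Let $(e_i)$ be an orthonormal sequence in $H$. Let $p_i>0$ satisfy $\sum p_i^2<\infty$ and $\sum p_i^{2/3}=\infty$. Put
$$N=\{z\in H:\ \text{for every }\varepsilon>0,\ \ 0<|z_i|<\varepsilon p_i\text{ for infinitely many }i\}.$$
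For every Borel probability measure $\mu$ on $H$ there is $u\in H$ such that $u+v\in N$ for $\mu$-almost every $v$.

*Proof.*

After passing to an equivalent measure, we may assume that $\int\|v\|^2d\mu<\infty$. Choose $s_i\ge p_i$ with $\sum s_i^2<\infty$ and $s_i^{-2}\int v_i^2\,d\mu\to0$. Put $w_i=p_i/s_i$. Hölder's inequality
$$\sum p_i^{2/3}\le\Big(\sum w_i\Big)^{2/3}\Big(\sum s_i^2\Big)^{1/3}$$
shows that $\sum w_i=\infty$.

Since $\mu(|v_i|>s_i)\to0$, the averages $\sum_{i\le n}w_i\mathbf 1_{\{|v_i|>s_i\}}\big/\sum_{i\le n}w_i$ tend to $0$ in $L^1(\mu)$. A subsequence tends to $0$ almost everywhere. Hence
$$\sum_iw_i\mathbf 1_{\{|v_i|\le s_i\}}=\infty\qquad\text{for $\mu$-almost every }v .$$

Let $u=\sum u_ie_i$, with the $u_i$ independent and uniform on $[-2s_i,2s_i]$. If $|v_i|\le s_i$ and $\varepsilon\le1$, the event $0<|u_i+v_i|<\varepsilon p_i$ has probability $\varepsilon w_i/2$. By the second Borel–Cantelli lemma, for $\mu$-almost every $v$ we have $u+v\in N$ almost surely. Fubini's theorem provides the required $u$. ♦

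We also need an elementary fact. If $c_i>0$ and $\sum c_i=\infty$, there are $\theta_i>0$ with
$$\sum\theta_i^2\le1,\qquad\sum(c_i\theta_i)^{2/3}=\infty.\tag{7}$$
By the Abel–Dini theorem, it suffices to take $\theta_i^2$ proportional to $c_i/(c_1+\dots+c_i)^3$.

**Theorem 4**

Let $J$ be a bounded operator on $H$ which is not of trace class. There is a compact convex set $S\subset J(B)$ with the following property. For every Borel probability measure $\mu$ on $H$ there is $u\in H$ such that, for $f(x)=\|x\|^2+\langle u,x\rangle$ and $\mu$-almost every $v$, problem $P_v$ has

1. a global maximizer which does not satisfy (QG);
2. a point which satisfies (SC) and is not a local maximizer.

*Proof.*

The set $J(B)$ contains an ellipsoid $\{\sum x_ie_i:\sum x_i^2/b_i^2\le1\}$, where $(e_i)$ is orthonormal and $(b_i)$ is positive, bounded and not summable. For compact $J$, use the singular values. Otherwise, by the spectral theorem, $J(B)$ contains a ball of an infinite dimensional closed subspace.

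Apply (7) to $c_i=b_i$ and put $a_i=\theta_ib_i$. Then
$$S=\Big\{\sum x_ie_i:\ |x_i|\le a_i\Big\}\subset J(B),\qquad\sum a_i^2<\infty,\qquad\sum a_i^{2/3}=\infty.\tag{8}$$
Take $u$ from Lemma 5 with $p_i=a_i$, and let $z=u+v\in N$. On $S$ we have $f_v(x)=\sum(x_i^2+z_ix_i)$.

Let $\bar x_i=a_i$ if $z_i\ge0$, and $\bar x_i=-a_i$ otherwise. Then $\bar x$ is a global maximizer. Reversing its $i$-th sign moves the point by $2a_i\to0$ and lowers the value by $2a_i|z_i|$. Since $\liminf|z_i|/a_i=0$, (QG) fails.

The set $I=\{i:0<|z_i|<a_i\}$ is infinite. Let $\hat x$ be obtained from $\bar x$ by reversing all the signs in $I$. Every gradient component $g_i=2\hat x_i+z_i$ is nonzero and has the sign of $\hat x_i$. Thus $g_i(y_i-\hat x_i)\le0$ for all $y\in S$ and all $i$. This gives (p), and it shows that there is no critical direction. So (SC) holds at $\hat x$. However, reversing one sign $i\in I$ raises the value and moves the point by only $2a_i$. Hence $\hat x$ is not a local maximizer. ♦

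**Remark 4**

The summability assumption of Theorem 2 is necessary as well. Let $(q_i)$ and $(b_i)$ be positive and bounded, with $\sum q_ib_i=\infty$. Apply (7) to $c_i=q_ib_i$, form the box with $a_i=\theta_ib_i$, and use Lemma 5 with $p_i=q_ia_i$. Let $z\in N$, and reverse the $i$-th sign of the maximizer $\bar x$ of $\langle z,\cdot\rangle$. The loss in value, divided by $\delta^2=4q_ia_i^2$, equals $|z_i|/(2p_i)$. This has lower limit $0$, so (B) fails.

These converses concern the class of all subsets of a given ellipsoid. They do not assert that every individual set which is not locally nuclear is exceptional.

## 5 Particular cases

We first drop every restriction on the feasible set. Growth must then be measured in a weaker norm, and the admissible norms can be identified.

**Theorem 5**

For a bounded operator $A$ on $H$, the following are equivalent:

1. $A$ is a Hilbert–Schmidt operator.
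2. There is a Borel probability measure $\mu$ on $H$ such that, for every $S\subset H$, every $f:S\to\mathbb R$ and $\mu$-almost every $v$, each local maximizer $x_0$ of $P_v$ satisfies
$$f_v(x)\le f_v(x_0)-c\|A(x-x_0)\|^2$$
for some $c>0$ and all $x\in S$ near $x_0$.

*Proof.*

If $A$ is Hilbert–Schmidt, then $\|Ax\|^2\le\sum q_ix_i^2$ in an eigenbasis of $A^*A$, with $(q_i)$ positive and summable. Apply statement (B) of Theorem 2 with $b_i=1$.

Otherwise there is an orthonormal sequence for which $q_i=\|Ae_i\|^2$ is positive and not summable. Use Remark 4 with $b_i=1$ and $f=\langle u,\cdot\rangle$. That argument moves one coordinate at a time, and for such moves $\delta(x_0,x)=\|A(x-x_0)\|$. ♦

On convex sets, the Legendre assumption customary in optimal control restores the full norm.

**Corollary 1**

Let $S\subset H$ be convex and let $f$ be twice differentiable on $S$. Suppose that each $-f''(x)$ is the sum of a coercive form and a compact form. Let $\mu$ be any centred Gaussian measure of full support. Then, for $\mu$-almost every $v$, every local maximizer of $P_v$ satisfies (QG).

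*Proof.*

Use Theorem 2 with $b_i=1$ and with the eigenvalues $q_i$ of the covariance of $\mu$. At a local maximizer $x_0$, the difference $D=f_v(x)-f_v(x_0)$ satisfies $D\le-c\,\delta^2$ near $x_0$.

Convexity gives $f_v'(x_0)(x-x_0)\le0$. A compact form is bounded above by $\varepsilon\|\cdot\|^2+C_\varepsilon\delta^2$ for every $\varepsilon>0$. So (1) yields $D\le C\delta^2-a\|x-x_0\|^2$ near $x_0$, with $a,C>0$. A positive combination of the two inequalities eliminates $\delta^2$. ♦

**Example 3**

Consider Sobolev spaces on the $n$-dimensional torus, with indices $r\le t\le s$. Let the perturbations be continuous linear forms on $H^t$, let $S$ be bounded in $H^s$, and measure growth in $H^r$. At the frequency $k$, take $b=(1+|k|^2)^{(t-s)/2}$ and $q=(1+|k|^2)^{r-t}$. By Theorem 2 and Remark 4, generic quadratic growth at local maximizers holds for all such problems if and only if
$$s+t-2r>n .$$
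In particular, the equivalence of Theorem 3 holds in $L^2$ for all bounded subsets of $H^s$ exactly when $s>n$.

The threshold can also be expressed through the Kolmogorov widths
$$d_k(S)=\inf_{\dim L\le k}\ \sup_{x\in S}\operatorname{dist}(x,L),$$
where $L$ runs through the linear subspaces of $H$.

**Theorem 6**

Let $H$ have infinite dimension and let $\omega_1\ge\omega_2\ge\dots>0$. If
$$\sum_kk^{-1/3}\omega_k^{2/3}<\infty,$$
then Theorem 3 applies to every bounded $S$ with $d_k(S)\le\omega_k$ for all $k$. If the series diverges, some compact convex $S$ with $d_k(S)\le\omega_k$ for all $k$ has the property stated in Theorem 4.

*Proof.*

Put $\sigma_j=2^j\omega_{2^j}$. By condensation, the series converges if and only if $\sum\sigma_j^{2/3}<\infty$.

Assume convergence. Choose $L_j$ of dimension at most $2^j$ with $\operatorname{dist}(x,L_j)\le2\omega_{2^j}$ on $S$. Let $E_j$ be the orthogonal complement of $L_0+\dots+L_j$ in $L_0+\dots+L_{j+1}$. Then $\dim E_j\le2^{j+1}$, and the component $x^j$ of $x\in S$ in $E_j$ has norm at most $2\omega_{2^j}$. With $\beta_j=\omega_{2^j}\sigma_j^{-1/3}$, we obtain
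$$\sum_j\|x^j\|^2/\beta_j^2\le4\sum_j\sigma_j^{2/3},\qquad\sum_j\beta_j\dim E_j\le2\sum_j\sigma_j^{2/3}.$$
The bounded set $S$ lies in the closed span of $L_0$ and the spaces $E_j$. Hence it is nuclear.

Assume divergence. We may suppose that $\omega_k\to0$, since otherwise we can replace $\omega_k$ by $\min(\omega_k,1/k)$. For $j\ge1$ put
$$A_j^2=\omega_{2^j}^2-\omega_{2^{j+1}}^2,\qquad a_i^2=A_j^2/2^{j-1}\quad(2^{j-1}<i\le2^j),$$
and let $a_1=0$. The box with these half sides satisfies $d_k^2\le\sum_{i>k}a_i^2\le\omega_k^2$. Since $\omega_{2^j}^{2/3}\le\sum_{l\ge j}A_l^{2/3}$, there is an absolute constant $C$ with
$$\sum_{j\ge1}\sigma_j^{2/3}\le C\sum_l(2^{l-1}A_l)^{2/3}=C\sum_ia_i^{2/3}.$$
After the zero sides are deleted, the two conditions on $(a_i)$ in (8) hold. They are all that the proof of Theorem 4 uses. ♦

For widths of order $k^{-1}(\log k)^{-\beta}$, the condition is therefore $\beta>3/2$.

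By duality we obtain a version of Alexandrov's theorem. Second derivatives of convex functions with respect to measures in infinite dimension were studied in [3].

**Theorem 7**

For a bounded operator $J$ on $H$, the following are equivalent:

1. $J$ is of trace class.
2. There is a Borel probability measure $\mu$ on $H$ such that, for every continuous convex $g:H\to\mathbb R$, the function $h=g\circ J$ has at $\mu$-almost every $v$ an expansion
$$h(v+w)=h(v)+\langle x,w\rangle+Q(w)+o(\|w\|^2),$$
with $x\in H$ and $Q$ a bounded quadratic form.

*Proof.*

Let $J$ be of trace class. Take $\mu$ and $(e_i)$ from the proof of Theorem 3 for the set $J^*(B)$. Near each point, $g$ agrees with one of its countably many Lipschitz regularizations $\inf_y[g(y)+L\|\cdot-y\|]$, $L\in\mathbb N$. So we may assume that $g$ is $L$-Lipschitz.

Let $-f$ be the Fenchel conjugate of $h$ and let $S$ be its domain. From $h(v)\le h(0)+L\|Jv\|$ we get $S\subset LJ^*(B)$. Every $x\in\partial h(v)$ is a global maximizer of $P_v$, and
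$$R(w):=h(v+w)-h(v)-\langle x,w\rangle=\sup_{y\in S}\big[f_v(y)-f_v(x)+\langle w,y-x\rangle\big]\ge0 .$$

Let $v$ satisfy (A) and (B). By (B) and the concavity of $f$, for small $w$ the supremum may be restricted to any fixed neighbourhood of $x$. Thus $R(w)\le\|w\|^2/(4c)$ for small $w$. Combining (A) and (B) gives
$$(c+r)(f_v(y)-f_v(x))\le-cM\delta_m(x,y)^2$$
near $x$. Hence, for every $\varepsilon\in(0,1/4)$, there is $m$ such that $R(t)\le\varepsilon\|t\|^2$ for all small $t$ orthogonal to $H_m=\operatorname{span}(e_1,\dots,e_m)$.

By the theorems of Alexandrov and Fubini, for almost every $v$ the restriction of $R$ to each $H_m$ is a quadratic form up to $o(\|w\|^2)$. These forms are consistent and uniformly bounded. They extend to a bounded nonnegative form $Q$ on $H$, and $Q\le\varepsilon\|\cdot\|^2$ on $H_m^\perp$ for the above $m$.

Write $w=p+t$ with $p\in H_m$ and $t\perp H_m$, and put $\theta=\sqrt\varepsilon$. By convexity,
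$$R(w)\le(1-\theta)R\Big(\frac p{1-\theta}\Big)+\theta R\Big(\frac t\theta\Big),\qquad R((1-\theta)p)\le(1-\theta)R(w)+\theta R\Big(-\frac{1-\theta}\theta\,t\Big).$$
For small $w$ these inequalities give $|R(w)-Q(p)|\le C\sqrt\varepsilon\,\|w\|^2$, with $C$ independent of $\varepsilon$. The Cauchy–Schwarz inequality gives a bound of the same form for $|Q(w)-Q(p)|$. Since $\varepsilon$ is arbitrary, the expansion follows.

If $J$ is not of trace class, take the box (8) inside $J^*(B)$. Its support function $h_0(z)=\sum a_i|z_i|$ equals $g_0(Jz)$, where $g_0$ is the support function of $B\cap(J^*)^{-1}(S)$. For $z\in N$ and $w=2z_ie_i$,
$$h_0(z+w)+h_0(z-w)-2h_0(z)=2a_i|z_i|,$$
which is not $O(\|w\|^2)$ as $i\to\infty$. Given $\mu$, take $u$ from Lemma 5. Then $g=g_0(\cdot+Ju)$ violates statement 2. ♦

Finally, Theorem 1 needs no linear structure. A continuous Gaussian field with nondegenerate increments on a compact metric space almost surely has a unique maximizer [17, 18]. The next result gives the rate at which the field falls away from each of its local maximizers.

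**Theorem 8**

Let $Y$ be a centred Gaussian field with continuous paths on a compact metric space $S$, and let $f:S\to\mathbb R$ be arbitrary. Almost surely, for every local maximizer $x_0$ of $f+Y$ there is $c>0$ such that
$$(f+Y)(x)\le(f+Y)(x_0)-c\,\delta(x_0,x)^2$$
near $x_0$. Here $\delta$ is the canonical pseudometric, $\delta(s,t)^2=\mathbb E\,(Y(s)-Y(t))^2$.

*Proof.*

Such a field is the sum of an almost surely uniformly convergent series $\sum\xi_i\psi_i$, with continuous $\psi_i$ and independent standard normal $\xi_i$ [2, Theorem 3.5.1]. Apply statement (B) of Theorem 1 with $\lambda_i=1$. ♦
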